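# On the limits of convergence of invariant rank-one multi-target regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Courrieu (2021) asked whether convergence as a function of the number of target variates extends to other weightings of reduced-rank regression. The usual estimated weightings make the estimator invariant to linear transformations of the targets, and this paper determines the cost of that invariance. The targets are arranged in arrays of sizes $p_b\times q_b$, and the estimator must be unaffected by invertible mixing of the rows and of the columns of each array. This covers the correlation criterion and the canonical, blockwise and separable weightings. Assume $m\ge4$ items, $n\ge2$ regressors, Gaussian residues, and Gaussian loadings of relative variance $\theta$. Then every such estimator has a maximum mean squared angular error of order at least $\min\{1,n(1+\theta)/(\theta^2d_e)\}$, where $d_e=\sum_b\big(p_bq_b-(p_b^2+q_b^2-1)/(m-1)\big)_+$. An invariant estimator, which uses $\theta$ and is not intended for computation, attains this order whenever $d_e$ exceeds a constant multiple of $n$. All constants are absolute. In particular, there are sequences of growing arrays on which the separable weight matrix is uniquely defined and no invariant estimator converges, although deleting targets restores convergence.

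**Key words.** multi-target linear regression; reduced-rank regression; invariant estimation; minimax lower bound; separable covariance; castling transform

## 1. Introduction

This paper deals with the following estimation problem. One observes $n$ regressors and $d$ target variates on $m$ items. Let $X\in\mathbb R^{m\times n}$ be the centred regressor matrix and $\Theta\in\mathbb R^{m\times d}$ the target matrix, and suppose that all targets load on one pattern $X\omega$. Courrieu [4] estimates $\omega$ by
$$w=\arg\max_v\ \sum_{k=1}^d r^2(Xv,\Theta_k),\tag{1}$$
where $r$ is the Pearson correlation. He identifies (1) with a rank-one reduced-rank regression (RRR) [14] weighted by the inverse sample variances. He argues that it converges when $d$ grows and $m$ stays fixed, and asks whether other RRR approaches share this property.

Criterion (1) is unaffected by rescaling each target, and richer weightings have larger invariance groups. In the EEG applications mentioned in [4], for example, the targets form an array of locations by latencies, whose covariance is commonly modelled as a Kronecker product [6]. The corresponding weighting is unaffected by mixing the locations or the latencies.

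We therefore partition the targets into arrays of formats $p_b\times q_b$, with $d=\sum_bp_bq_b$. We consider all estimators that are invariant to invertible transformations of the rows and of the columns of each array. Define the *effective number of targets*
$$d_e=\sum_b\Big(p_bq_b-\frac{p_b^2+q_b^2-1}{m-1}\Big)_+ .\tag{2}$$
In the Gaussian model of Section 2.1, with signal strength $\theta$, $m\ge4$ and $n\ge2$, we prove that
$$\inf_{w\ \mathrm{invariant}}\ \sup_\omega\ \mathrm E\big[1-r^2(Xw,X\omega)\big]\ \asymp\ \min\Big\{1,\frac{n(1+\theta)}{\theta^2d_e}\Big\},\tag{3}$$
with absolute constants. The lower bound holds for all formats (Theorem 1). The upper bound requires $d_e\ge Cn$, and its estimator uses $\theta$ (Theorem 2). The number $d_e$ can stay bounded, or vanish, while $d$ tends to infinity.

Without the invariance requirement, (3) with $d$ in place of $d_e$ is the known rate of principal component analysis [2]. For a single $1\times d$ array with $d\ge m-1$, the absence of informative invariant statistics is also known; see Hoff [13].

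For separable covariances, Drton, Kuriki and Hoff [9] and Derksen and Makam [7] studied when the maximum likelihood estimate exists. Derksen, Makam and Walter [8] did so for tensors, using the castling transforms of Sato and Kimura [17]. The quadratic form in (2) and the castling reduction come from these works, which give no error rates. Error rates were obtained by Franks, Oliveira, Ramachandran and Walter [10]. Applied to one array of our data, their tensor theorem requires $(m-1)pq\ge C\max(m-1,p,q)^3$; He and Cheng [12] later lowered the sample-size requirement. Our result concerns the whole invariant class, and it holds with as few as four items and arbitrarily close to the existence threshold. The main new step is the construction of efficient invariant statistics in Section 4.

A prime denotes transposition, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\log_+=\max(\log,0)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Wishart and Beta facts can be found in [16]. We also use the fact that a semialgebraic equivalence relation has a semialgebraic set of representatives [19, Chapter 6], which makes the selections below measurable.

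## 2. Statistical model and reduction of the problem

### 2.1 Statistical model

Let $X$ have rank $n$, with $2\le n\le m-1$, and let $\|X\omega\|=1$. The targets are
$$\Theta_k=\mu_k\mathbf 1+\alpha_kX\omega+\xi_k,\qquad \alpha_k\sim\mathcal N(0,\theta),\quad \xi_k\sim\mathcal N(0,I_m),\tag{4}$$
where $\theta>0$ and all random terms are independent. This is a Gaussian version of the model of [4], with the hypotheses placed on the targets before normalization. We do not use the consistency theorem of [4], whose proof treats a data-dependent vector as given.

Set $N=m-1$, and let $\Pi\in\mathbb R^{N\times m}$ have orthonormal rows orthogonal to $\mathbf 1$. We consider statistics of the centred data $Y=\Pi\Theta$. The columns of $Y$ are independent with law $\mathcal N(0,\Sigma_u)$, where
$$\Sigma_u=I_N+\theta uu',\qquad u=\Pi X\omega .$$
The unit vector $u$ lies in the known $n$-dimensional space $\mathcal U=\mathrm{range}(\Pi X)$. If $\hat u$ is the direction of $\Pi Xw$, the loss in (3) is $\sin^2(\hat u,u)$.

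An array of format $(p,q)$ consists of $N$ *slices* $Y_1,\dots,Y_N\in\mathbb R^{p\times q}$. We write $P^{p,q}_\Sigma$ for its law when its $pq$ targets are independent $\mathcal N(0,\Sigma)$ vectors. Its *orbit* is the set of arrays $(LY_iR)_i$ with $L,R$ invertible.

**Definition 1.** A statistic, possibly randomized, is *invariant* if its conditional law given the data depends only on the orbits of the arrays.

We ignore null sets that are unions of orbits. The law of an invariant statistic does not change if each array in (4) is observed through unknown mixing matrices $L_b,R_b$.

Set
$$\kappa=\theta^2/(1+\theta),\qquad \delta(u,v)=\sqrt\kappa\,\sin(u,v).$$
Since $2\sin^2(u,v)=\|uu'-vv'\|^2$, $\delta$ is a metric on lines. The matrix $\Sigma_u^{-1}\Sigma_v$ has determinant $1$ and trace $N+\delta^2$, and it fixes the vectors orthogonal to $u$ and $v$. Hence its eigenvalues are
$$e^t,\ e^{-t},\ 1,\dots,1,\qquad\text{with } t\ge0,\quad 2\cosh t=2+\delta^2.\tag{5}$$
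For the densities $f_u,f_v$ of $\mathcal N(0,\Sigma_u)$ and $\mathcal N(0,\Sigma_v)$, it follows that
$$\mathrm{KL}(f_u,f_v)=\delta^2/2,\qquad \int f_u^2/f_v=(1-2\delta^2)^{-1/2}\quad(\delta^2<1/2).\tag{6}$$
Both formulas remain true when the two covariance matrices are inverted.

### 2.2 Equivalent formats

Call two models indexed by $\Sigma$ *equivalent* if every invariant statistic of either model has the same law, for all $\Sigma$, as some invariant statistic of the other. The next lemma is the distributional form of castling.

**Lemma 1.** If $q\ge Np$, almost all arrays of format $(p,q)$ lie in one orbit. If $q<Np$, the models $P^{p,q}_\Sigma$ and $P^{p,Np-q}_{\Sigma^{-1}}$ are equivalent.

*Proof.* Stack the slices into an $Np\times q$ matrix, and let $F$ be its column space. Up to right multiplication by an invertible matrix, the array is determined by $F$. If $q\ge Np$, then $F=\mathbb R^{Np}$ almost surely.

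Otherwise $F=(\Sigma^{1/2}\otimes I_p)F_0$, where $F_0$ is a uniformly distributed subspace of dimension $q$. Thus
$$F^\perp=(\Sigma^{-1/2}\otimes I_p)F_0^\perp$$
has the law of the column space under $P^{p,Np-q}_{\Sigma^{-1}}$. When $F$ is multiplied by $I_N\otimes L$, its complement is multiplied by $I_N\otimes(L')^{-1}$. So $F\mapsto F^\perp$ induces a bijection between orbits. □

Call a format *reduced* if $p\le q\le Np/2$.

**Lemma 2.** Let $m\ge4$. The model is equivalent to one made of independent arrays of reduced formats, each with covariance $\Sigma$ or $\Sigma^{-1}$. Their total number of targets $d_*$ satisfies
$$d_e\le d_*\le4d_e .$$

*Proof.* Treat the arrays one at a time, transposing the slices when necessary so that $p\le q$. While $Np/2<q<Np$, replace $q$ by $Np-q$ using Lemma 1. Each step decreases $p+q$ and preserves
$$\Delta=Npq-p^2-q^2 .$$
The contribution of the array to (2) is $(\Delta+1)_+/N$.

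If the process stops with $q\ge Np$, the array can be dropped. In that case $\Delta\le-p^2\le-1$, so its contribution is zero. Otherwise the format is reduced, and
$$\frac{\Delta}{pq}=N-\frac qp-\frac pq\ \ge\ \frac N2-\frac2N\ \ge\ \frac N4 ,$$
because $N\ge3$. Hence $pq/4\le(\Delta+1)/N\le pq$. □

## 3. Lower bound

**Theorem 1.** In model (4), with $m\ge4$ and $2\le n\le m-1$, every invariant estimator satisfies
$$\sup_\omega\ \mathrm E\big[1-r^2(Xw,X\omega)\big]\ \ge\ \min\Big\{\frac1{16},\ \frac{n-1}{128\,\kappa\,d_e}\Big\},$$
where the second term is infinite if $d_e=0$.

*Proof.* By Lemma 2, we may suppose that the estimator is computed from $d_*$ independent vectors with covariances $\Sigma_u^{\pm1}$. Take an orthonormal basis $e_0,\dots,e_{n-1}$ of $\mathcal U$. For $s\in\{-1,1\}^{n-1}$, set
$$u_s=\sqrt{1-\tau^2}\,e_0+\frac{\tau}{\sqrt{n-1}}\sum_{i=1}^{n-1}s_ie_i,\qquad \tau^2=\min\Big\{\frac12,\frac{n-1}{4\kappa d_*}\Big\}.$$
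If $s$ and $\tilde s$ differ in $h$ coordinates, then
$$\frac{2\tau^2h}{n-1}\le\sin^2(u_s,u_{\tilde s})\le\frac{4\tau^2h}{n-1}.$$
By (6), the laws at neighbouring vertices have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$.

Let $\hat s$ minimize $\sin(\hat u,u_s)$. By Assouad's lemma [18, Theorem 2.12], there is an $s$ under which $\hat s$ has on average at least $(n-1)/4$ wrong coordinates. Since $\sin(u_{\hat s},u_s)\le2\sin(\hat u,u_s)$, the risk at $u_s$ is at least $\tau^2/8$. The bound $d_*\le4d_e$ completes the proof. □

## 4. Invariant comparison of two slices

To show that Theorem 1 is sharp, we must show that a reduced array retains a constant fraction of its information. Throughout this section, $N\ge3$, the format $(p,q)$ is reduced, and
$$\Sigma=\mathrm{diag}(\sigma_1^2,\sigma_2^2,1,\dots,1).$$
We construct an invariant statistic $T$, whose definition does not involve $\sigma_1$ or $\sigma_2$, such that
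$$T=M\log(\sigma_1/\sigma_2)+S,\qquad M\ge c\,pq,\qquad \log \mathrm Ee^{\lambda S}\le C\,pq\,\lambda^2\quad(|\lambda|\le c),\tag{7}$$
where $M$ depends only on the dimensions.

### 4.1 Arrays of bounded aspect ratio

The idea is to use a third slice to order the row coordinates. The ordering must follow every transformation of the data, and yet be independent of the first two slices. This requires an algebraic fact.

**Lemma 3.** Let $1\le k\le p/2$. For almost all $Y_1,Y_2,Y_3\in\mathbb R^{p\times(p+k)}$, the conditions
$$LY_1=Y_1R,\qquad LY_2=Y_2R,\qquad R(\ker Y_3)\subset\ker Y_3\tag{8}$$
imply that $L$ and $R$ are the same scalar multiple of the identity.

*Proof.* For surjective $Y_3$, the last condition means that $\tilde LY_3=Y_3R$ for a unique $\tilde L$. We obtain a linear system in $(L,\tilde L,R)$ whose coefficients are polynomial in the data. Its rank is maximal outside a null set, so one example with $Y_3$ surjective suffices.

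Write $p=\ell k+r$ with $\ell\ge2$ and $0\le r<k$. Write the vectors of $\mathbb R^{p+k}$ as $(x_0,\dots,x_\ell;y)$, with $x_h\in\mathbb R^k$ and $y\in\mathbb R^r$. With $\Lambda=\mathrm{diag}(1,\dots,r)$, set
$$Y_1(x;y)=(x_0,\dots,x_{\ell-1};y),\qquad Y_2(x;y)=(x_1,\dots,x_\ell;\Lambda y).$$
Let $\iota_z(x)=(x,zx,\dots,z^\ell x;0)$. The kernel of $Y_2-zY_1$ is the range of $\iota_z$, enlarged by the vector $(0;e_z)$ when $z\in\{1,\dots,r\}$. By (8), $R$ preserves these kernels.

For $z\notin\{1,\dots,r\}$ we thus have $R\iota_z=\iota_zA(z)$. Component $0$ shows that $A(z)$ is polynomial in $z$. Component $\ell$ shows that $z^\ell A(z)$ has degree at most $\ell$. So $A(z)$ is a constant matrix $A$. Using also the $r$ exceptional kernels, we obtain
$$R(x;y)=\big((Ax_h+B\Lambda^hy)_{h=0..\ell}\,;\ \Omega y\big)$$
for some $k\times r$ matrix $B$ and some diagonal matrix $\Omega$.

Let $G=\mathrm{diag}(1,\dots,k)$ and $E=I_k-\mathbf 1\mathbf 1'/k$. Let $P$ extract the first $r$ coordinates of $\mathbb R^k$, so that $PG=\Lambda P$. Choose a surjective $Y_3$ with kernel
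$$\{(x,\ Gx,\ (G^2+E)x,\ 0,\dots,0;\ Px):x\in\mathbb R^k\}.$$
With $\tilde A=A+BP$, invariance of this kernel gives
$$\tilde AG=G\tilde A,\qquad AE=E\tilde A,\qquad \Omega P=P\tilde A .$$
The first equation makes $\tilde A$ diagonal. Applying the second to $\mathbf 1$ then gives $\tilde A=aI$ for some $a$, and consequently $BPE=0$. Since $r<k$, the matrix $PE$ has rank $r$, so $B=0$. Thus $R=aI$, and $L=aI$ because $Y_1$ is surjective. □

**Lemma 4.** If $q<360p$, there is an invariant statistic satisfying (7).

*Proof.* **Reduction to three slices.** Write $q=jp+k$ with $0\le k<p$. Since $1\le j\le N/2$ and $N\ge3$, we have $j+2\le N$. Restrict $Y_1,Y_2,Y_3$ to the common kernel of the $j-1$ slices $Y_4,\dots,Y_{j+2}$, using an orthonormal basis that depends only on those slices. This operation maps orbits into orbits. It produces a three-slice array of format $(p,p+k)$ with covariance $\mathrm{diag}(\sigma_1^2,\sigma_2^2,1)$.

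If $k>p/2$, apply Lemma 1 with three slices. This replaces $k$ by $p-k$ and inverts the $\sigma_i$, which we compensate by changing the sign of $T$. We may therefore work with three slices of format $(p,q_0)$, where $q_0=p+k$ and $0\le k\le p/2$.

**An independent flag.** Let $K=\ker Y_3$. From $(Y_1,Y_2,K)$ we choose subspaces
$$K=U_0\subset U_1\subset\dots\subset U_p=\mathbb R^{q_0},\qquad\dim U_a=k+a,$$
in such a way that the transformation $Y_i\mapsto LY_iR$ replaces $(U_a)$ by $(R^{-1}U_a)$.

For $k\ge1$, choose such a flag on one representative of each orbit of triples $(Y_1,Y_2,K)$, and transport it along the orbit. This is well defined because, by Lemma 3, only scalars stabilize the triple.

For $k=0$, the matrix $Y_2^{-1}Y_1$ almost surely has distinct eigenvalues. Order lexicographically those with nonnegative imaginary part. For a real eigenvalue, take an eigenvector. For a non-real one, take the real and imaginary parts of $e^{\mathrm i\varphi}v$, where $v$ is an eigenvector and $\varphi$ is an independent uniform angle. The successive spans of these vectors have the required property in law.

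Now set $V_a=Y_3U_a$. This is a complete flag of $\mathbb R^p$, and it transforms into $(LV_a)$. For orthogonal $O$, replacing $Y_3$ by $OY_3$ preserves the law of the data, leaves $(Y_1,Y_2,K)$ unchanged, and replaces $V$ by $OV$. Hence the conditional law of $V$ given $(Y_1,Y_2)$ is uniform. In particular, $V$ is independent of $(Y_1,Y_2)$.

**The statistic.** Choose an orthogonal matrix $O_V$ whose first $a$ rows span $V_{p-a}^\perp$ for every $a$. Set $W_i=O_VY_i$ for $i=1,2$. Then $W_1/\sigma_1$ and $W_2/\sigma_2$ are independent standard Gaussian matrices. A transformation of the data replaces $W_i$ by $BW_iR$, with $B$ lower triangular.

For $k\le a\le p$, let $D_a$ be the absolute determinant formed from the first $a$ rows of $W_1$ and the first $q_0-a$ rows of $W_2$. A transformation multiplies $D_a$ and $D_{q_0-a}$ by the same factor. Therefore
$$T=\sum_{q_0/2<a\le p}\log\frac{D_a}{D_{q_0-a}}$$
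is invariant. It equals $M\log(\sigma_1/\sigma_2)+S$, where $S$ is the same expression computed from the $W_i/\sigma_i$, and
$$M=\sum_{q_0/2<a\le p}(2a-q_0)\ \ge\ \frac{(p-k)^2}4\ \ge\ \frac{p^2}{16}.$$
By symmetry, $\mathrm ES=0$.

**Concentration.** We use the independence of successive partial correlations, as in Joe [15]. List the rows of $W_1/\sigma_1$ in reverse order, followed by the rows of $W_2/\sigma_2$, as $v_1,\dots,v_{2p}$. Each determinant in $S$ involves $q_0$ consecutive vectors of this list.

Express $v_i$ in an orthonormal basis that depends only on its predecessors, and whose last $h$ vectors span $v_{i-1},\dots,v_{i-h}$ for each $h\le\min(i-1,q_0-1)$. All the coordinates so obtained are independent standard normal variables. Let $Q_{i,h}$ be the sum of squares of the first $h$ coordinates of $v_i$. The squared distance from $v_i$ to the span of its $h$ immediate predecessors is then $Q_{i,q_0-h}$.

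By the Gram–Schmidt formula, each squared determinant is a product of such terms, and no $Q_{i,h}$ occurs in two determinants. Hence
$$S=\tfrac12\sum_{i,h}c_{i,h}\log Q_{i,h},$$
with deterministic coefficients $|c_{i,h}|\le1$.

For $h<q_0$, the ratios $B_{i,h}=Q_{i,h}/Q_{i,h+1}$ have laws $\mathrm{Beta}(h/2,1/2)$. They are independent of one another and of the $Q_{i,q_0}$. So $S$ is a sum of independent terms:
$$S=\sum_{i=1}^{2p}\Big(\sum_{h<q_0}\gamma_{i,h}\log B_{i,h}+\gamma_{i,q_0}\log Q_{i,q_0}\Big),\qquad|\gamma_{i,h}|\le h/2 .$$

Let $\psi_1$ be the trigamma function, let $|\lambda|\le1/2$, and put $x=h/2+\lambda\gamma_{i,h}\ge h/4$. The cumulant generating function of a Beta term has second derivative
$$\gamma_{i,h}^2\big(\psi_1(x)-\psi_1(x+\tfrac12)\big)\le\gamma_{i,h}^2/x^2\le4 .$$
For a chi-square term, the second derivative is $\gamma_{i,q_0}^2\psi_1(x)\le q_0+4$, since $\psi_1(x)\le x^{-1}+x^{-2}$. The total is at most $10pq_0\le15p^2$. Thus $\log\mathrm Ee^{\lambda S}\le8p^2\lambda^2$, and (7) follows from $p\le q<360p$. □

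### 4.2 Elongated arrays

When $q/p$ is large, the preceding statistic only provides information of order $p^2$. In this case, however, $N\ge2q/p$ is also large, and the spare slices can be used to whiten the columns. The next lemma controls the directions in which whitening is inaccurate.

**Lemma 5.** There is an absolute constant $c_0>0$ with the following property. Let $G$ be a standard Gaussian $\nu\times r$ matrix with $\nu\ge1.3r$, and let $\mu_1\le\dots\le\mu_r$ be the eigenvalues of $G'G$. Then
$$H(G)=\sum_{h=1}^r\log_+(c_0\nu/\mu_h)\qquad\text{satisfies}\qquad \mathrm Ee^{\nu H(G)/20}\le2 .$$

*Proof.* Put $t=\nu/20$, $W=\nu(G'G)^{-1}$ and $\pi_h=\prod_{i\le h}(\nu/\mu_i)$. Let $V$ contain the $h$ leading eigenvectors of $W$, and let $U$ be an independent uniform $r\times h$ orthonormal frame. Then
$$\det(U'WU)\ge\pi_h\det(V'U)^2,$$
and the two factors on the right are independent.

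The left side is a product of $h$ independent variables $\nu/\chi^2_f$, with $f\ge\nu-r+1\ge\max(2,\nu/5)$. Since $t\le f/4$, each has $t$-th moment
$$(\nu/2)^t\,\Gamma(f/2-t)/\Gamma(f/2)\le C^\nu .$$

If $h<r$, then $\det(V'U)^2$ is a product of independent $\mathrm{Beta}(i/2,(r-h)/2)$ variables, $i=1,\dots,h$. Each exceeds $1/2$ with probability at least $\mathrm P(\chi_1^2\ge2r)\,\mathrm P(\chi^2_{r-h}\le2r)\ge c^r$. So $\mathrm E|\det(V'U)|^{2t}\ge c^{h\nu}$, which also holds trivially for $h=r$.

It follows that $\mathrm E\pi_h^t\le C^{h\nu}$. Since $e^{H(G)}=\max(1,\max_hc_0^h\pi_h)$, we obtain
$$\mathrm Ee^{tH(G)}\le1+\sum_{h\ge1}(Cc_0^{1/20})^{h\nu}\le2$$
when $c_0$ is small enough. □

**Lemma 6.** If $q\ge360p$, there is an invariant statistic satisfying (7).

*Proof.* Let $j=\lfloor q/p\rfloor$, so that $N\ge2j\ge720$. Among the slices $3,\dots,N$, choose disjoint sets $\mathcal I$ and $\mathcal J$ of sizes $\lceil3j/2\rceil$ and $J=\lfloor j/3\rfloor\ge120$.

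Restrict the slices of $\mathcal J$ to the common kernel of $j-1$ slices of $\mathcal I$, in an orthonormal basis depending only on the latter. The result is a standard Gaussian array $Z$ with $J$ slices, of format $(p,q_0)$ with $p\le q_0<2p$. It is independent of $Y_1$, $Y_2$ and all slices of $\mathcal I$.

**Whitening the rows.** Put $a=\lceil p/20\rceil$ and
$$s(Z)=\min_{U,V}\ \|(U'Z_iV)_i\|\,/\,\|Z\|,$$
where $U$ and $V$ each have $a$ orthonormal columns.

For $0<\eta\le1$, the pairs $(U,V)$ admit an $\eta$-net in operator norm with at most $(3/\eta)^{3pa}\le(3/\eta)^{60a^2}$ elements. If $s(Z)\le\eta$, the ratio is at most $3\eta$ at some net point. The projection of a uniform unit vector of $\mathbb R^{f_0}$ on a fixed subspace of dimension $f$ has squared norm at most $x$ with probability at most $(exf_0/f)^{f/2}$ [5, Lemma 2.2]. Here $f=Ja^2$ and $f_0/f\le800$. Since $J\ge120$, the union bound gives
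$$\mathrm P(s(Z)\le\eta)\le(C_1\eta)^{Ja^2/2}$$
for an absolute $C_1\ge1$. As $Ja^2\ge c\,pq$, the variable $H_1=p\log_+\big(1/(C_1s(Z))\big)$ satisfies
$$\mathrm P(H_1>x)\le e^{-cqx}\qquad(x>0).\tag{9}$$

In each orbit, select a representative $Z^\circ$ at which $s$ is at least half of its supremum over the orbit. Write $Z_i^\circ=L_0Z_iR_0$.

Almost surely, $L_0$ is unique up to a scalar. As in Lemma 3, it suffices to find one array for which $LZ_i=Z_iR$ forces $L$ and $R$ to be scalar. Take the slices $(I,0)$, $(\mathrm{diag}(1,\dots,p),0)$, $(\mathbf 1\mathbf 1',0)$ and $(0,I)$, with all others zero. The first three force $L$ to be scalar, and the first and fourth then determine $R$.

Let $\ell_h$ and $r_h$ be the singular values of $L_0$ and $R_0$ in decreasing order. By the definition of $s$,
$$\|Z^\circ\|\ge\ell_ar_a\,s(Z)\|Z\|,\qquad \|Z\|\ge\frac{s(Z^\circ)\|Z^\circ\|}{\ell_{p+1-a}\,r_{q_0+1-a}} .$$
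Normalize $L_0$ so that $\ell_{p+1-a}=1$. Since $r_a\ge r_{q_0+1-a}$ and $s(Z^\circ)\ge s(Z)/2$, we obtain
$$\ell_a^2\le4s(Z)^{-4}\le Ce^{4H_1/p}.\tag{10}$$

**The statistic.** Set
$$\Phi=\sum_{i\in\mathcal I}Y_i'L_0'L_0Y_i,\qquad T=\frac q2\log\frac{\det(Y_1\Phi^{-1}Y_1')}{\det(Y_2\Phi^{-1}Y_2')}.$$
A transformation of the data replaces $L_0$ by a multiple of $L_0L^{-1}$, and $\Phi$ by a multiple of $R'\Phi R$. So $T$ is invariant.

We have $T=pq\log(\sigma_1/\sigma_2)+S$, where $S$ is the same expression computed from $W_i=Y_i/\sigma_i$, $i=1,2$. These two standard Gaussian matrices are independent of each other and of $\Phi$. In particular, $S$ is symmetric.

**The spectrum of $\Phi$.** Rotate the rows of each slice of $\mathcal I$ into an eigenbasis of $L_0'L_0$, and stack the slices. Given $Z$, the resulting matrix $G$ is standard Gaussian and has at most $2q$ rows. The matrix $\Phi$ is the sum of the outer products of these rows, with weights $\ell_h^2$.

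The first $p+1-a$ rows of each slice have weights at least $1$. Together they form a standard Gaussian matrix $G_0$ with at least $0.95\cdot1.5\,jp\ge1.3q$ rows, and
$$\Phi\succeq G_0'G_0 .\tag{11}$$

At most $q/10$ rows have weights exceeding $\ell_a^2$, and at most $q/4$ eigenvalues of $G'G$ exceed $4\|G\|^2/q$. By the min–max principle, at least $q/2$ eigenvalues of $\Phi$ are therefore at most
$$\beta=4\ell_a^2\|G\|^2/q .$$

Chernoff's bound gives $\mathrm P(\|G\|^2>8q^2y)\le e^{-q^2y}$ for $y\ge1$. Hence $H_2=p\log_+\big(\|G\|^2/(8q^2)\big)$ also satisfies (9). By (10),
$$\beta\le Cq\,e^{(4H_1+H_2)/p}.\tag{12}$$

**Concentration.** Let $A=\beta\Phi^{-1}$, which may replace $\Phi^{-1}$ in $S$. Obtain $A_0$ by truncating the eigenvalues of $A$ from above at a large absolute constant $C_2\ge1$. For a $p\times q$ matrix $W$ of rank $p$, the ratio $\det(WAW')/\det(WA_0W')$ is the determinant of a compression of $A_0^{-1/2}AA_0^{-1/2}$ to $p$ dimensions. With $\lambda_h(A)$ in decreasing order, (11) and (12) thus give
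$$0\le\log\frac{\det(WAW')}{\det(WA_0W')}\le\sum_{h\le p}\log_+\frac{\lambda_h(A)}{C_2}\le4H_1+H_2+H(G_0).\tag{13}$$

Let $\nu=\lceil q/2\rceil$, and let $V$ contain $\nu$ orthonormal eigenvectors of $A_0$ with eigenvalues at least $1$. Define
$$F(W)=\sum_{h\le p}\log\max\{\lambda_h(WA_0W'),\,c_0\nu\}.$$
Since $WA_0W'\succeq(WV)(WV)'$, we have
$$0\le F(W)-\log\det(WA_0W')\le H\big((WV)'\big).\tag{14}$$

The vector of singular values is $1$-Lipschitz in the Frobenius norm, so $F$ has Lipschitz constant at most $2\sqrt{C_2p/(c_0\nu)}$. Put $S_0=\frac q2\big(F(W_1)-F(W_2)\big)$. Gaussian concentration, conditionally on the other slices, gives $\mathrm Ee^{\lambda S_0}\le e^{Cpq\lambda^2}$ for all $\lambda$.

By (13) and (14), the remainder $S_1=S-S_0$ satisfies
$$|S_1|\le\tfrac q2\big(4H_1+H_2+H(G_0)+H((W_1V)')+H((W_2V)')\big).$$
From (9), Lemma 5 and Hölder's inequality, $\mathrm Ee^{c|S_1|}\le C$. Hence $\mathrm E\cosh(2\lambda S_1)\le1+C\lambda^2$ for $|\lambda|\le c$. Finally, by the symmetry of $S$ and the convexity of $\cosh$,
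$$\mathrm Ee^{\lambda S}=\mathrm E\cosh(\lambda S)\le\tfrac12\mathrm E\cosh(2\lambda S_0)+\tfrac12\mathrm E\cosh(2\lambda S_1)\le e^{Cpq\lambda^2},$$
which proves (7). □

## 5. Consistency at the optimal rate

**Theorem 2.** There is an absolute constant $C$ with the following property. In model (4), let $m\ge4$, $2\le n\le m-1$ and $d_e\ge Cn$. For every $\theta>0$ there is a non-randomized invariant estimator, depending on $\theta$, such that
$$\sup_\omega\ \mathrm E\big[1-r^2(Xw,X\omega)\big]\le\frac{Cn}{\kappa\,d_e}.$$

*Proof.* We first test a direction $u$ against a direction $v$. By (5), an invertible transformation of $\mathbb R^N$ takes $\Sigma_u$ to $I$ and $\Sigma_v$ to $\mathrm{diag}(e^t,e^{-t},1,\dots,1)$. It commutes with the transformations of the targets.

After applying it, pass to the reduced arrays of Lemma 2. Add their statistics from Lemmas 4 and 6, changing the sign for arrays with inverted covariance. The sum is invariant and satisfies (7) with $d_*$ in place of $pq$. Here $\log(\sigma_1/\sigma_2)$ equals $0$ under $u$ and $t$ under $v$.

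Use the threshold $Mt/2$. By Chernoff's bound, both error probabilities are at most
$$\exp\big(-c\,d_*\min(t,t^2)\big)\le\big(1+\delta(u,v)^2\big)^{-c_1d_*}\tag{15}$$
for an absolute $c_1>0$, because $\log(2\cosh t-1)\le2\min(t,t^2)$.

We now combine these tests by the method of Le Cam and Birgé [1]. Put $b=\max(4,4/c_1)$ and $\varepsilon^2=n/d_*$. By Lemma 2 and the hypothesis, we may assume $\varepsilon^2\le1/b$.

Let $\mathcal V$ be a maximal $\varepsilon$-separated set of lines in $\mathcal U$ for the metric $\delta$. For $z\ge1$, a ball of radius $z\varepsilon$ contains at most $(4z)^n$ elements of $\mathcal V$. Indeed, suitably signed unit representatives lie in a Euclidean ball of radius $\sqrt2z\varepsilon/\sqrt\kappa$ and are $\varepsilon/\sqrt\kappa$ apart, so the usual volume bound applies.

Run one test for each pair in $\mathcal V$, with independent randomizations. Let $g(v)$ be the largest distance from $v$ to a line that beats $v$, or zero if there is none. Let $\hat u$ minimize $g$. This estimator is invariant. Of any two distinct lines one beats the other, so
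$$\delta(\hat u,v)\le\max\{g(\hat u),g(v)\}=g(v)\qquad(v\in\mathcal V).$$

Since $\varepsilon^{-2}\ge b$, we have $(1+z^2\varepsilon^2)^{1/\varepsilon^2}\ge(1+z^2/b)^b$. At distances exceeding $z\varepsilon$, the bound (15) is therefore at most $(b/z^2)^{4n}$. Summing over the shells $z\varepsilon<\delta\le2z\varepsilon$ with $z=2^ix$ gives, for $x\ge1$,
$$\mathrm P_v\big(\delta(\hat u,v)>x\varepsilon\big)\le\sum_{i\ge0}\big(8b^4(2^ix)^{-7}\big)^n\le(16b^4x^{-7})^n .$$

For an arbitrary true direction $u$, choose $v\in\mathcal V$ with $\delta(u,v)\le\varepsilon\le1/2$. The law of $\hat u$ can be computed in the reduced model, which has only $d_*$ targets. There, (6) and the Cauchy–Schwarz inequality give
$$\mathrm P_u\big(\delta(\hat u,v)>x\varepsilon\big)\le(1-2\varepsilon^2)^{-d_*/4}(16b^4x^{-7})^{n/2}\le(4eb^2x^{-7/2})^n .$$
This probability is thus at most $\min(1,Cx^{-7/2})$. Integration yields $\mathrm E_u\delta(\hat u,u)^2\le C\varepsilon^2$, and hence
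$$\mathrm E_u\sin^2(\hat u,u)\le\frac{Cn}{\kappa d_*}\le\frac{Cn}{\kappa d_e}.$$

To remove the randomization, average $\hat u\hat u'$ over it, and take a nearest projector on a line of $\mathcal U$. By Jensen's inequality and the triangle inequality, this multiplies the risk by at most $4$. □

Theorems 1 and 2 prove (3), and they give the exact condition for convergence.

**Corollary 1.** Fix $\theta>0$, and consider any sequence of models (4) with $m\ge4$ and $2\le n\le m-1$. Invariant estimators with maximum risk tending to zero exist if and only if $d_e/n\to\infty$.

*Proof.* Necessity follows from Theorem 1, and sufficiency from Theorem 2. □

**Remark.** The condition $m\ge4$ cannot be dropped. With $m=3$ and one $p\times p$ array, $d_e=1/2$. However, for fixed $x\in\mathbb R^2\setminus\{0\}$, the invariant statistic
$$\frac2p\log\Big|\frac{\det(x_1Y_1+x_2Y_2)}{\det Y_1}\Big|$$
converges in probability to $\log(x'\Sigma x/\Sigma_{11})$ as $p\to\infty$, because a Gaussian log-determinant has variance $O(\log p)$. Taking $x=(0,1)$ and $x=(1,1)$ recovers $\Sigma$ up to scale, and hence the direction $u$.

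## 6. Relation with reduced-rank regression methods

Rank-one RRR with weight matrix $\hat\Gamma^{-1}$ maximizes $v'Y\hat\Gamma^{-1}Y'v$ over unit vectors $v\in\mathcal U$ [14]. Let $\hat\Gamma$ be the Gaussian maximum likelihood estimate of the covariance of the rows of $Y$, among block-diagonal matrices with one Kronecker product per array. When this estimate is unique, an admissible transformation $Y\mapsto Yg$ replaces it by $g'\hat\Gamma g$, so the criterion is unchanged. If ties are broken using only the criterion, the RRR estimator is invariant and Theorem 1 applies to it.

The familiar weightings are special cases.

- Arrays of format $1\times1$ give the estimator (1), with $d_e=d(m-2)/(m-1)$.
- A single $1\times d$ array gives the canonical weighting, with $d_e=d\,(1-d/(m-1))_+$.
- Arrays of formats $1\times q_b$ give Carroll's criterion [3] restricted to the regressor space, with $d_e=\sum_bq_b(1-q_b/(m-1))_+$.

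The canonical weighting cannot converge in $d$, but its covariance estimate also becomes singular. The separable weighting can fail even though its covariance estimate is unique and nonsingular.

**Corollary 2.** Fix $m\ge4$, $2\le n\le m-1$ and $\theta>0$ in model (4). Let $p_0=p_1=1$ and $p_{i+1}=(m-1)p_i-p_{i-1}$. Arrange the targets in one array of format $p_i\times p_{i+1}$, so that $d\to\infty$ with $i$. Then:

(i) the separable estimate $\hat\Gamma$ almost surely exists and is unique;

(ii) every invariant estimator, including the separably weighted RRR, has maximum risk at least $\min\{1/16,(n-1)/(128\kappa)\}$ for all $i$;

(iii) an estimator using only the first $p_i$ columns has maximum risk $O(1/d)$, even if the array is observed through arbitrary unknown invertible mixing matrices.

*Proof.* The recursion preserves $\Delta$, so $\Delta=N-2>0$ for all $i$. By [7, Theorem 1.2], the separable maximum likelihood estimate from $N$ matrices exists and is unique outside a Lebesgue null set whenever $\Delta>0$. This proves (i).

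Moreover, $d_e=(N-1)/N<1$, so Theorem 1 gives (ii).

For (iii), write the first $p_i$ columns of the mixing matrix $R$ as $QR_0$, where $Q$ has orthonormal columns and $R_0$ is invertible. The retained slices are $L(Y_hQ)R_0$, and the array $(Y_hQ)_h$ has law $P^{p_i,p_i}_{\Sigma_u}$. Its effective number of targets is at least $p_i^2/3\ge d/(3N)$. Theorem 2 therefore applies for large $i$. □

The failure in (ii) is thus caused by the invariance requirement, since the unknown covariance alone does not prevent convergence. Related effects are known in covariance estimation, where fully equivariant estimators can fail to be minimax [11] and deleting columns can be useful [10, Corollary 2.8].

## 7. Numerical examples

Table 1 evaluates (2) and the reduction of Lemma 2 for a single array. The entries are exact, and no simulation is involved.

**Table 1.** Actual and effective numbers of targets.

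| Items $m$ | Format | Targets $d$ | Reduced format | $(m-1)\,d_e$ |
|---|---|---|---|---|
| 4 | 55 × 55 | 3025 | 55 × 55 | 3026 |
| 4 | 55 × 82 | 4510 | 55 × 82 | 3782 |
| 4 | 55 × 143 | 7865 | 11 × 11 | 122 |
| 4 | 55 × 144 | 7920 | none | 0 |
| 4 | 89 × 233 | 20737 | 1 × 1 | 2 |
| 16 | 64 × 1000 | 64000 | none | 0 |
| 17 | 64 × 1000 | 64000 | 24 × 64 | 19905 |

With $p$ rows, $d_e$ is largest at about $(m-1)p/2$ columns, and it decreases when more columns are added. The advice in [4] to use as many targets as possible therefore does not carry over to separable weighting. For example, with 16 items and an array of 64 locations by 1000 latencies, invariant statistics carry no information about $\omega$.

## 8. Conclusion

In the Gaussian rank-one model with at least four items, the convergence available to invariant methods is governed by the effective number of targets (2). The lower bound holds for every format, and it is attained up to an absolute constant when $d_e\ge Cn$ and the signal strength is known. Convergence in the number of targets therefore does not extend to all RRR weightings, even those with a uniquely defined weight matrix.

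The estimator of Theorem 2 serves to show that the lower bound is sharp, and we make no claim about its computational cost. We have not proved that the separably weighted RRR itself attains the rate (3). The upper bound for non-Gaussian loadings also remains open.
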